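# A SHORT PROOF THAT BOUNDED RUNS OF THE POLAK–HE SATISFICING SCHEMES TERMINATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak and He proved that their master algorithm for semi-infinite inequalities stops at a solution after finitely many steps, provided that its iterates are bounded, the constraints are smooth with a known Lipschitz constant in the index variable, and every stationary point of the max function is strictly feasible. We give a short, self-contained proof. By examining the first step on each discretized problem instead of the last, we reduce the theorem to a scalar recursion. The proof needs no convergent subsequences, duality, or convergence theorem for the inner method. It also dispenses with two original hypotheses: second derivatives, and tolerances that tend to zero.

## KEY WORDS

Semi-infinite inequalities, satisficing, finite termination, outer approximations, Armijo rule.

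## 1. INTRODUCTION

A design requirement imposed over a range of times or frequencies leads, after normalization, to inequalities

$$\phi^k(x,y)\le 0\quad\text{for all } y\in\mathbf Y\triangleq[0,1],\ \ k\in\mathbf l\triangleq\{1,\dots,l\}, \tag{1.1a}$$

in a parameter $x\in\mathbb R^n$. With $\phi\triangleq\max_{k\in\mathbf l}\phi^k$, these become

$$\psi(x)\triangleq\max_{y\in\mathbf Y}\phi(x,y)\le 0. \tag{1.1b}$$

The master algorithm of Polak and He [Pol.1] solves (1.1b) in *stages*. Each stage replaces $\mathbf Y$ by a finite subset and takes steps of the Pironneau–Polak–Pshenichnyi (PPP) minimax method (see [Pol.2]). The subset is then enlarged, either uniformly or by an outer approximations rule in the tradition of [Bla.1]. Their main result, Theorem 2.2 of [Pol.1], says that under smoothness, Lipschitz and nonstationarity assumptions, a bounded run must stop at a solution. Its proof rests on three lemmas and an auxiliary theorem, which in turn call on minimax duality and the convergence theory of the PPP method.

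We know of no other proof of this theorem. Other algorithms for semi-infinite inequalities appear in [May.1, May.2]. Recent analyses of adaptive discretization, such as [Sch.1, Big.1], also argue through accumulation points. They concern methods that solve their subproblems to near-optimality or to stationarity, which a stage of the present algorithm need not do.

In this paper we use the observation that *every stage takes at least one step, starting from the point at which the discretization has just been refined*. In a late stage, either that point is feasible by a fixed margin, or this first step gains a fixed amount. The remaining steps cannot undo the gain, so we need not ask why the stage ended.

The supporting ideas are familiar, and we prove what we use. Lemma 2.1 is the usual Armijo argument [Arm.1, Pol.2], and is a first-order counterpart of Lemma 2.3 in [Pol.1]. Lemma 2.2 is a packing argument of the kind used for cutting plane methods [Kel.1, Mut.1], applied here to the indices $y$. Descent up to vanishing errors is a standard device (see, e.g., [Pol.3, Sol.1]). Our contribution is the reduction of the termination theorem to these facts by way of the first step.

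## 2. THE MASTER ALGORITHM

For a nonempty compact set $\mathbf D\subset\mathbf Y$, let

$$\psi_{\mathbf D}(x)\triangleq\max_{y\in\mathbf D}\phi(x,y), \tag{2.1a}$$

$$q_{\mathbf D}(x,h)\triangleq\max_{y\in\mathbf D}\max_{k\in\mathbf l}\{\phi^k(x,y)+\langle\nabla_x\phi^k(x,y),h\rangle\}+\tfrac12\|h\|^2-\psi_{\mathbf D}(x). \tag{2.1b}$$

The function $q_{\mathbf D}(x,\cdot)$ is strongly convex. Its minimum and its minimizer are the *optimality function* and the *search direction*:

$$\theta_{\mathbf D}(x)\triangleq\min_{h\in\mathbb R^n}q_{\mathbf D}(x,h),\qquad h_{\mathbf D}(x)\triangleq\arg\min_{h\in\mathbb R^n}q_{\mathbf D}(x,h). \tag{2.1c}$$

We write $\theta\triangleq\theta_{\mathbf Y}$. Since $q_{\mathbf D}(x,0)=0$, we have $\theta_{\mathbf D}\le0$. Since a maximum over $\mathbf D$ is at most the maximum over $\mathbf Y$,

$$\psi_{\mathbf D}\le\psi,\qquad \theta_{\mathbf D}+\psi_{\mathbf D}\le\theta+\psi. \tag{2.2}$$

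Fix $\alpha,\beta\in(0,1)$. The *PPP step on* $\mathbf D$ takes $x$ to $x+\lambda h_{\mathbf D}(x)$, where $\lambda$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\psi_{\mathbf D}(x+th_{\mathbf D}(x))-\psi_{\mathbf D}(x)\le\alpha t\,\theta_{\mathbf D}(x). \tag{2.3}$$

If $\theta_{\mathbf D}(x)=0$, then $h_{\mathbf D}(x)=0$ and $\lambda=1$. Otherwise $\lambda$ exists by Lemma 2.1 below. A step on $\mathbf D$ never increases $\psi_{\mathbf D}$.

**Assumption 2.1:**

(i) The functions $\phi^k$ and $\nabla_x\phi^k$, $k\in\mathbf l$, are continuous on $\mathbb R^n\times\mathbf Y$.

(ii) If $\psi(x)\ge0$, then $\theta(x)<0$.

(iii) The functions $\phi^k(x,\cdot)$ have Lipschitz constant $L$ for all $x$ in a set containing the iterates. ■

Parts (i) and (ii) are Assumption 2.1 of [Pol.1] without its condition on Hessians. Part (iii) is the standing hypothesis stated just before it.

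The stopping test uses uniform grids $\mathbf C_i\triangleq\{m/(c_i-1)\mid m=0,\dots,c_i-1\}$, where $c_i\ge2$ and $c_i\to\infty$. Let $r_i\triangleq L/(2(c_i-1))$. Then $r_i\to0$, and by (iii), at every iterate $x$,

$$\psi(x)\le\psi_{\mathbf C_i}(x)+r_i. \tag{2.4}$$

**Master Algorithm 2.1 [Pol.1]:**

*Data:* $x_0^0\in\mathbb R^n$, a nonempty finite set $\mathbf E_0\subset\mathbf Y$, and tolerances $\varepsilon_i>0$.

*Step 0:* Set $i=j=0$.

*Step 1:* Obtain $x_i^{j+1}$ from $x_i^j$ by the PPP step on $\mathbf E_i$.

*Step 2:*

- (a) If $\psi_{\mathbf E_i}(x_i^j)>0$ and $\theta_{\mathbf E_i}(x_i^j)<-\varepsilon_i$, increase $j$ by one and return to Step 1.
- (b) If $\psi_{\mathbf E_i}(x_i^j)>0$ and $\theta_{\mathbf E_i}(x_i^j)\ge-\varepsilon_i$, go to Step 4.
- (c) If $\psi_{\mathbf E_i}(x_i^j)\le0$, go to Step 3.

*Step 3:* Stop and return $x_i^{j+1}$ if

$$\psi_{\mathbf C_i}(x_i^{j+1})+r_i\le0. \tag{2.5}$$

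*Step 4:* Set $x_{i+1}^0=x_i^{j+1}$ and construct $\mathbf E_{i+1}\supset\mathbf E_i$. Increase $i$ by one, set $j=0$, and return to Step 1. ■

*Stage* $i$ consists of the steps on $\mathbf E_i$. We denote its starting point by $z_i\triangleq x_i^0$, so that it ends at $z_{i+1}$ if it reaches Step 4. The sets $\mathbf E_i$ come from one of two schemes.

**Adaptive Uniform Discretization Scheme 2.1:** Take $\mathbf E_i=\{m/2^i\mid m=0,\dots,2^i\}$. ■

**Outer Approximation Scheme 2.2:** Choose a maximizer $y_i$ of $\phi(z_{i+1},\cdot)$ over $\mathbf C_i$, and take $\mathbf E_{i+1}=\mathbf E_i\cup\{y_i\}$. ■

**Lemma 2.1:** Suppose that Assumption 2.1(i) holds. For each compact $X\subset\mathbb R^n$ and each $\sigma>0$ there is a $\gamma>0$ with the following property. If $x\in X$, $\mathbf D\subset\mathbf Y$ is finite and nonempty, and $\theta_{\mathbf D}(x)\le-\sigma$, then the PPP step on $\mathbf D$ from $x$ exists and lowers $\psi_{\mathbf D}$ by at least $\gamma$.

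**Proof:** Let $G$ bound all $\|\nabla_x\phi^k\|$ on $X\times\mathbf Y$, and let $h=h_{\mathbf D}(x)$. Keeping in (2.1b) only a pair $(k,y)$ that attains $\psi_{\mathbf D}(x)$, we get $0\ge q_{\mathbf D}(x,h)\ge-G\|h\|+\frac12\|h\|^2$. Hence $\|h\|\le2G$.

The gradients are uniformly continuous on compact sets. Therefore, for $t\in(0,1]$, each $\phi^k(x+th,y)$ differs from its linearization at $x$ by at most $t\omega(t)$, where $\omega$ is independent of $x,y,k,\mathbf D$ and $\omega(t)\to0$ as $t\to0$. Since $q_{\mathbf D}(x,\cdot)$ is convex and vanishes at $0$,

$$\psi_{\mathbf D}(x+th)-\psi_{\mathbf D}(x)\le q_{\mathbf D}(x,th)+t\omega(t)\le t\,[\theta_{\mathbf D}(x)+\omega(t)]. \tag{2.6}$$

Fix $m$ with $\omega(\beta^m)\le(1-\alpha)\sigma$. Then $t=\beta^m$ satisfies (2.3). Thus $\lambda\ge\beta^m$, and we may take $\gamma=\alpha\beta^m\sigma$. ■

**Lemma 2.2:** Suppose that Assumption 2.1 holds and that Algorithm 2.1, with either scheme, performs infinitely many stages. Then

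$$0\le e_i\triangleq\psi(z_{i+1})-\psi_{\mathbf E_i}(z_{i+1})\to0. \tag{2.7}$$

**Proof:** For Scheme 2.1, $e_i\le L/2^{i+1}$. For Scheme 2.2 and $i\ge1$, let $d_i\triangleq\min_{m<i}|y_i-y_m|$. Since $\mathbf E_i$ contains $y_0,\dots,y_{i-1}$, (2.4) and the Lipschitz condition give

$$\psi(z_{i+1})\le\phi(z_{i+1},y_i)+r_i\le\psi_{\mathbf E_i}(z_{i+1})+Ld_i+r_i. \tag{2.8}$$

For any $\eta>0$, the points $y_i$ with $d_i\ge\eta$ are at least $\eta$ apart in $[0,1]$, so there are only finitely many such $i$. Hence $d_i\to0$, and (2.7) follows. ■

**Theorem 2.1:** Suppose that Assumption 2.1 holds and that the iterates of Algorithm 2.1, with Scheme 2.1 or Scheme 2.2, are bounded. Then the algorithm stops after finitely many steps and returns a point $x$ with $\psi(x)\le0$.

**Proof:** By (2.4) and (2.5), any returned point is a solution. Suppose that the algorithm never stops, and let $X$ be a compact set containing the iterates. Every stage ends: as long as case (a) occurs, $\psi_{\mathbf E_i}$ is positive and, by Lemma 2.1 with $\sigma=\varepsilon_i$, falls by a fixed amount at each step. Hence Lemma 2.2 applies.

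The function $\theta$ is an infimum of continuous functions, so $\min\{\psi,\theta\}$ is upper semicontinuous. It is negative by Assumption 2.1(ii). Thus there is a $\delta>0$ such that

$$\min\{\psi(x),\theta(x)\}\le-2\delta\quad\text{for all }x\in X. \tag{2.9}$$

Take $\gamma$ from Lemma 2.1 with $\sigma=\delta$, and let $i$ be so large that $e_{i-1},e_i\le\min\{\delta,\gamma/2\}$. Since no step of stage $i$ increases $\psi_{\mathbf E_i}$,

$$\psi(z_{i+1})=\psi_{\mathbf E_i}(z_{i+1})+e_i\le\psi_{\mathbf E_i}(x_i^1)+e_i. \tag{2.10}$$

If $\psi(z_i)\le-2\delta$, then $\psi_{\mathbf E_i}(x_i^1)\le\psi_{\mathbf E_i}(z_i)\le-2\delta$. Otherwise $\theta(z_i)\le-2\delta$, and (2.2), together with $\mathbf E_{i-1}\subset\mathbf E_i$, gives

$$\theta_{\mathbf E_i}(z_i)\le\theta(z_i)+\psi(z_i)-\psi_{\mathbf E_i}(z_i)\le-2\delta+e_{i-1}\le-\delta, \tag{2.11}$$

so that $\psi_{\mathbf E_i}(x_i^1)\le\psi(z_i)-\gamma$ by Lemma 2.1. Substituting these alternatives into (2.10), we obtain, for all large $i$,

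$$\psi(z_{i+1})\le\max\{-\delta,\ \psi(z_i)-\gamma/2\}. \tag{2.12}$$

It follows that $\psi(z_i)\le-\delta$ from some stage on. Choose such a stage with $r_i\le\delta$. Since $\psi_{\mathbf E_i}(z_i)<0$, case (c) occurs at $j=0$, and the test (2.5) is applied to $x_i^1=z_{i+1}$. But $\psi_{\mathbf C_i}(z_{i+1})+r_i\le-\delta+\delta=0$. Hence the algorithm stops, which is a contradiction. ■

## 3. COMPARISON WITH THE ORIGINAL PROOF

Theorem 2.1 contains Theorem 2.2 of [Pol.1], which assumes in addition that the Hessians are continuous and that $\varepsilon_i\to0$. The algorithm in [Pol.1] also asks that $\mathbf E_{i+1}\ne\mathbf E_i$, although Scheme 2.2 can select a point already in $\mathbf E_i$. Our proof uses only that the sets are finite, nested, and contain the points prescribed by the scheme. It therefore holds whether or not further points are added to force strict growth.

The original proof extracts information from the test that ends a stage. That test concerns the next-to-last iterate of the stage, whereas the discretization is refined at the last iterate. One must therefore show that these two iterates have a common limit along a subsequence. This calls for the estimate $\|h_{\mathbf D}\|^2\le-2\theta_{\mathbf D}$ and a separate limit analysis for each of the exits (b) and (c).

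In (2.11), the optimality function and the discretization error are evaluated at the same point $z_i$. That whole part of the argument disappears, and with it the need for $\varepsilon_i\to0$. Table 3.1 lists the differences.

| Task | In [Pol.1] | Here |
|---|---|---|
| Decrease in one step | Second-order expansion | First-order expansion |
| Bound on $h_{\mathbf D}$ in terms of $\theta_{\mathbf D}$ | Minimax duality | Not needed |
| Comparison of values along two sequences | Separate lemma | Not needed |
| Finiteness of each stage | Cauchy sequence and PPP convergence theorem | Immediate from Lemma 2.1 |
| Discretization error | Nested subsequences in $x$ and $y$ | Separated points in $[0,1]$ |
| Termination | Limit analysis of two exits, then a limit in $\theta$ | Recursion (2.12) |

Table 3.1 Ingredients of the Two Proofs

## 4. CONCLUSION

We have derived the Polak–He theorem, for bounded runs under Assumption 2.1, from the Armijo estimate, a packing argument on the unit interval, and a scalar recursion. Polak and He attributed finite termination to a fixed negative margin that the ends of the stages eventually attain, and noted that their proofs do not make this visible. The recursion (2.12) shows how the margin is reached and why it is kept.
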